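# Recentered Boosting: Accelerated Frank-Wolfe without Gradient Norms or Problem Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the step size of Nandhan, Khademi and Silveti-Falls, boosted Frank-Wolfe never uses a function value, a gradient norm, the Lipschitz constant $L$ or the diameter $D$. Its guaranteed rate, however, is that of ordinary Frank-Wolfe, however many linear minimizations it spends per gradient. We ask whether boosting can improve the rate under these restrictions. The existing procedure cannot, but one that measures alignment from the previous Frank-Wolfe target can. On convex problems, with $\mathcal O(K)$ linear minimizations per gradient direction, it has error $\mathcal O(LD^2/(Kt)+LD^2/t^2)$, and both terms are optimal. On nonconvex $\rho$-quasar-convex problems, a randomized step gives expected error $\mathcal O(LD^2/(\rho t)^2)$ up to a higher-order term. A schedule depending only on the horizon gives this rate, up to a squared logarithm, without knowing $\rho$ either.

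## 1 Introduction

The Frank-Wolfe (FW) algorithm minimizes a smooth function over a compact convex set using a linear minimization oracle (LMO). Each iteration moves toward a target returned by the oracle. Consecutive targets can be far apart, so the iterates zigzag. Boosted Frank-Wolfe (BFW) [2] combines several oracle answers into a direction that is better aligned with the negative gradient.

Nandhan, Khademi and Silveti-Falls [9] gave BFW a step size that needs neither a line search nor the Lipschitz constant. Their algorithm has a stronger property. The boosted direction is unchanged when the gradient is multiplied by a positive number, and their step size involves only distances between feasible points. So *each gradient can be rescaled by a different unknown factor* without changing the run. On the other hand, their bounds do not improve with the number of boosting rounds. This suggests a question:

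> Can extra LMO calls improve the convergence rate of an algorithm that sees only gradient directions and is given no problem constants?

There are two obstacles. Accelerated projection-free methods solve proximal subproblems with linear term proportional to $\nabla f/L$, and here neither the size of $\nabla f$ nor $L$ is available. Analyses of normalized gradient methods control the missing size through $\|\nabla f\|^2\le 2L(f-f^\star)$, which is false under constraints. We show that the answer is nevertheless yes.

**Contributions.** There are three.

*Procedure:* We replace the cosine alignment by a scale-invariant score centered at the previous target. With tolerance $\delta$, it takes $\mathcal O(1/\delta)$ LMO calls to optimize, the same order as in BFW, and a constant number of stored vectors.

*Convex theory:* We obtain accuracy $\varepsilon$ from $\mathcal O(\sqrt{LD^2/\varepsilon})$ gradient directions and $\mathcal O(LD^2/\varepsilon)$ LMO calls. The guarantee is deterministic, any-time and for the last iterate. In contrast, BFW needs $\Omega(LD^2/\varepsilon)$ iterations in the worst case for every choice of its parameters.

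*Quasar-convex theory:* We improve the $\mathcal O(1/t)$ rate of [9] to $\mathcal O(1/t^2)$ in expectation with the same information. At a logarithmic cost, we also remove the need to know $\rho$.

**Related work.** Conditional gradient sliding [6] attains the two convex oracle counts above using full gradients and known constants. Its universal [12] and adaptive [15] versions estimate the smoothness from numerical information that is unavailable here.

Without constraints, normalized gradients give the rate $\mathcal O(1/t)$; see [11]. Richtárik and Mahran [13] obtain acceleration from gradient directions combined with ray and plane minimizations, and [18] also studies acceleration from comparisons. Scheinberg and Xiong [14] allow constraints through projections and use $\mathcal O(1/\varepsilon^2)$ directions for a level-set error measure. We know of no published accelerated method that uses only gradient directions and an LMO.

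Unconstrained quasar-convex functions were accelerated in [4, 16]. Under constraints, Martínez-Rubio [8] obtains $\tilde{\mathcal O}(\rho^{-1}\sqrt{LD^2/\varepsilon})$ queries using projections, function values, a binary search and the constants $L,\rho,D$. Theorem 4.6 needs none of these, and Theorem 4.5 removes the logarithms. Unlike the method of [8], both are randomized.

Several of our ingredients are borrowed. The outer update is that of Auslender and Teboulle [1]. The random step comes from continuized acceleration [3, 16]; see also [17]. Geometrically decaying steps were used for adaptivity in [7], and doubling a distance estimate is standard. The new ingredients are the recentered score, its optimization by LMO calls, and an analysis in which gradient norms never appear.

## 2 Preliminaries

We study
$$\min_{x\in\mathcal C}f(x),\tag{P}$$
where $\mathcal C\subset\mathbb R^n$ is compact and convex. The set is accessed through $\mathrm{lmo}(v)\in\arg\min_{s\in\mathcal C}\langle v,s\rangle$, with any measurable tie-breaking rule.

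**Assumptions.** The first two are those of [9].

**Assumption 1** ($L$-Smoothness). The gradient is $L$-Lipschitz on $\mathcal C$. Hence $|f(v)-f(u)-\langle\nabla f(u),v-u\rangle|\le\frac L2\|v-u\|^2$ for $u,v\in\mathcal C$.

**Assumption 2** (Quasar-Convexity). For some $\rho\in(0,1]$ and some minimizer $x^\star$, every $y\in\mathcal C$ satisfies $\langle\nabla f(y),y-x^\star\rangle\ge\rho\,(f(y)-f(x^\star))$.

Convex functions satisfy Assumption 2 with $\rho=1$.

**Assumption 3** (Direction Oracle). A query at $y\in\mathcal C$ returns $c\,\nabla f(y)$, where $c>0$ is unknown and may change arbitrarily between queries. There is no other access to $f$.

**Notation.** Norms are Euclidean and $D$ is the diameter of $\mathcal C$. We write $F(x)=f(x)-f(x^\star)$ and $F_t=F(x^t)$. The closed ball with center $o$ and *diameter* $\hat D$ is $\mathcal B(o,\hat D)$. The expectation conditional on iterations $0,\dots,t-1$ is $\mathbb E_t$.

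## 3 Methods

### 3.1 Recentered Boosting: Why, What, and How?

Given a gradient direction $m$ and a point $p$, BFW looks for a target $u\in\mathcal C$ with large $\langle m,p-u\rangle/\|u-p\|$. This score ignores where the previous step was heading. We instead measure the denominator from the previous target $z$:
$$Q(u)=\frac{b(u)}{w(u)^2},\qquad b(u)=\langle m,p-u\rangle,\qquad w(u)=\delta\hat D^2+\|u-z\|^2. \tag{1}$$
Here $\delta$ is a tolerance and $\hat D$ is a running estimate of the diameter. The numerator rewards descent and the denominator penalizes zigzagging. Rescaling $m$ only rescales $Q$. The procedure takes FW steps on $-\ln Q$.

> **Algorithm RBoost**
>
> **Input:** $m\in\mathbb R^n$, a ball $\mathcal B=\mathcal B(o,\hat D)$, points $p,z\in\mathcal C\cap\mathcal B$, and $\delta\in(0,1]$.
>
> 1. Set $u\leftarrow\mathrm{lmo}(m)$. If $b(u)=0$, return $(z,\mathcal B)$.
> 2. Set $r\leftarrow m/b(u)+4(u-z)/w(u)$, $\ v\leftarrow\mathrm{lmo}(r)$ and $G\leftarrow\langle r,u-v\rangle$.
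> 3. If $G>1/2$, replace $u$ by a maximizer of $Q$ on the segment $[u,v]$ and go to line 2.
> 4. Call $\mathrm{lmo}(u-o)$ and $\mathrm{lmo}(o-u)$, then return $(u,\mathcal B)$.
>
> **Interrupt:** as soon as any LMO answer lies outside $\mathcal B$, return $(p,\mathcal B(p,2\hat D))$.

The maximization in line 3 reduces to a quadratic equation and does not involve $f$. The two calls in line 4 only test the diameter estimate. The ball is not required to contain $\mathcal C$, or even $x^\star$.

### 3.2 Step Size Strategy

> **Algorithm RBFW** (Recentered Boosted Frank-Wolfe)
>
> **Input:** $x^{\rm init}\in\mathcal C$, nonincreasing steps $\eta_t\in(0,1]$, and tolerances $\delta_t\in(0,1]$.
>
> Query $m^{\rm init}$ at $x^{\rm init}$. Set $x^0=z^0=\mathrm{lmo}(m^{\rm init})$, $\ D_0=\|x^0-x^{\rm init}\|$ and $\mathcal B_0=\mathcal B(x^0,D_0)$.
>
> For $t=0,1,\dots$:
> 1. *Option I:* set $y^t=x^t+\eta_t(z^t-x^t)$ and $p^t=x^t$.
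>    *Option II:* draw $U_t$ uniformly from $[0,1]$ and set $y^t=p^t=z^t+U_t^{\eta_t}(x^t-z^t)$.
> 2. Query $m^t$ at $y^t$.
> 3. Set $(z^{t+1},\mathcal B_{t+1})=\mathrm{RBoost}(m^t,\mathcal B_t,p^t,z^t,\delta_t)$.
> 4. Set $x^{t+1}=y^t+\eta_t(z^{t+1}-z^t)$.

Under Option I, line 4 is the FW update $x^{t+1}=x^t+\eta_t(z^{t+1}-x^t)$. We write $\mathcal B_t=\mathcal B(o^t,D_t)$. Lemma B.1 shows that all iterates and queries are feasible and that $D_t\le4D$.

If $x^0=x^{\rm init}$, this point is optimal by Assumption 2, so we assume $D_0>0$. All results hold for any $D_0\in[\|x^0-x^{\rm init}\|,2D]$. A user who knows $D$ can take $D_0=2D$, and then no interrupt occurs.

## 4 Analysis

We treat deterministic and random steps separately and defer the proofs to the appendices. The first result bounds the cost of an iteration in both cases.

**Proposition 4.1** (Cost of Boosting). RBoost makes at most $375/\delta+4$ LMO calls.

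### 4.1 Deterministic Setting

The original procedure gives no worst-case improvement over FW.

**Proposition 4.2** (Lower Bound for BFW). Fix a horizon $T$, a round limit $K$, a tolerance $\delta\in(0,1]$ and a step decay. There is a convex $L$-smooth problem on which Algorithm BSFW of [9], with exact gradients, has $F_T\ge LD^2/(8(T+1))$.

Recentering removes this barrier.

**Theorem 4.3** (Any-Time Convergence for Convex Problems). Let $f$ be convex and let Assumptions 1 and 3 hold. Fix $\delta\in[0,1]$ and run Option I with $\eta_t=8/(t+8)$ and $\delta_t=\max\{\delta,\eta_t\}$. Then, for all $t\ge0$,
$$F_t\le 8LD_t^2\,\eta_t\delta_t\le128LD^2\,\eta_t\delta_t=\mathcal O\Big(\frac{\delta LD^2}{t}+\frac{LD^2}{t^2}\Big).$$
Suppose instead that each $m^t$ is a positive multiple of $\nabla f(y^t)+\Delta^t$, where $D\|\Delta^t\|\le MD_t^2\eta_t\delta_t$. Then the bound holds with $L+2M$ in place of $L$.

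**Remark 4.4.** Taking $\delta=1/K$ divides the FW error bound by a factor of order $K$, until the accelerated rate is reached. Taking $\delta=0$ gives the oracle counts stated in the introduction. In high dimension, neither term can be improved, even with full gradients. Deterministic first-order methods have worst-case error $\Omega(LD^2/t^2)$ [10], and convex combinations of $N$ LMO answers have worst-case error $\Omega(LD^2/N)$ [5].

### 4.2 Stochastic Setting

Here the only randomness is the variable $U_t$ of Option II. Let $\chi=\min\{1/\rho,\,D/D_0\}$.

**Theorem 4.5** (Any-Time Convergence for Quasar-Convex Problems). Let Assumptions 1–3 hold. Fix $\delta\in[0,1]$ and run Option II with $\eta_t=10/(\rho t+10)$ and $\delta_t=\max\{\delta,\rho\eta_t\}$. Then, for all $t\ge1$,
$$\mathbb E[F_t]\le LD^2\Big(\frac{1026\,\eta_t\delta_t}{\rho}+6\chi\eta_t^3\Big).$$
The first term is $\mathcal O\big(\delta LD^2/(\rho^2t)+LD^2/(\rho t)^2\big)$. It dominates the second if $D_0\ge D$ or $t\ge\rho^{-2}$.

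For $\delta=0$ and $D_0\ge D$, expected accuracy $\varepsilon\le LD^2$ therefore costs $\mathcal O(\rho^{-1}\sqrt{LD^2/\varepsilon})$ directions and $\mathcal O(\rho^{-2}LD^2/\varepsilon)$ LMO calls. The first count has the order of the lower bound proved in [4] for deterministic methods. The second has the order of the iteration bound in [9].

When the horizon is fixed, $\rho$ can be dropped from the input as well.

**Theorem 4.6** (Convergence without Problem Constants). Let Assumptions 1–3 hold. Fix $T\ge2$ and run Option II with
$$\delta_t=\delta:=\frac{16\ln T}{T},\qquad \eta_t=\min\{1,\,T^{1-2t/T}\}.$$
If $T$ is large enough that $\delta\le\rho$, then
$$\mathbb E[F_T]\le\frac{2100\,LD^2\delta^2}{\rho^2}=\mathcal O\Big(\frac{LD^2\ln^2T}{\rho^2T^2}\Big).$$

**Remark 4.7.** If $\varphi'>0$, the gradient of $\varphi\circ f$ is a valid direction oracle for $f$. So the observed objective need not itself be smooth or quasar-convex. It suffices that it has the form $\varphi\circ f$ for some unknown $\varphi$ and some $f$ satisfying the assumptions.

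# Appendices

Appendix A discusses the limits of the old and new procedures. Appendix B proves the upper bounds.

## A Additional Discussions

### A.1 Why Cosine Alignment Does Not Accelerate

*Proof of Proposition 4.2.* We adapt the example of [5]. Let $\mathcal C$ be the probability simplex in dimension $n=2(T+1)$, with an LMO that returns vertices. Let $f(x)=\frac12\|x\|^2+\delta^{-1}\langle\mathbf 1,x\rangle$, so that $L=1$ and $D^2=2$.

Every candidate direction $d$ is orthogonal to $\mathbf 1$. Thus $|\langle\nabla f(x),d\rangle|\le\|d\|$, while $\|\nabla f(x)\|\ge\sqrt n/\delta$. All alignments are therefore smaller than $\delta$.

As long as $x^t$ has a zero coordinate, the first round is accepted with positive alignment. The second cannot improve the alignment by $\delta$, so it is rejected and the algorithm takes an FW step. Hence $x^T$ has at most $T+1$ nonzero coordinates, and
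$$F_T\ge\frac12\Big(\frac1{T+1}-\frac1n\Big)=\frac1{4(T+1)}.\qquad\blacksquare$$

This example also shows why normalizing and projecting does not solve the constrained problem. The linear term is constant on $\mathcal C$, but it makes the tangential part of $\nabla f/\|\nabla f\|$ arbitrarily small. Projected normalized gradient descent with prescribed steps then barely moves. The score (1) is unaffected by this term.

### A.2 Limitations

The numerical constants are not optimized, and we report no experiments. We prove nothing for general nonconvex objectives. The variance-reduced estimators in [9] have root-mean-square error bounds of order $\eta_t$, whereas Theorem 4.3 requires errors of order $\eta_t\delta_t$ along the run. We therefore claim no accelerated rate for those estimators.

## B Proofs of Main Results

### B.1 The Boosting Procedure

*Proof of Proposition 4.1.* Until an interrupt occurs, $u$, $v$ and $z$ lie in $\mathcal B$, so $\delta\hat D^2\le w(u)\le2\hat D^2$. If line 1 does not return, then $Q(u)$ is positive and nondecreasing during the loop. Put $q=\sqrt{Q(u)}$ and $q^\star=\sqrt{\max_{\mathcal C}Q}$. We show that each update in line 3 increases $q$ by at least $\delta q^\star/375$.

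Consider an update, so that $G>1/2$. Write
$$w=w(u),\qquad\beta=\hat D/\sqrt w\ge1/\sqrt2,\qquad s=\min\{G^2/\beta^2,\,1\}.$$

**Progress of one round.** Let $\zeta=2\langle u-z,v-u\rangle/w$. Then $|\zeta|\le2\beta$, and the definition of $G$ gives $b(v)/b(u)=1+G+2\zeta$. Take $\gamma=\sqrt s/(14\beta)<1$ and $u'=u+\gamma(v-u)$. We have
$$\frac{b(u')}{b(u)}=1+\gamma G+2\gamma\zeta,\qquad \frac{w(u')}{w}=1+\xi,\qquad \xi=\gamma\zeta+\frac{\gamma^2\|v-u\|^2}{w}.$$
Since $\gamma\beta\le1/14$, we have $|\xi|\le\frac{29}{14}\gamma\beta$. It follows that
$$(1+\xi)^2\le1+2\gamma\zeta+7\gamma^2\beta^2\qquad\text{and}\qquad(1+\xi)^2\le(15/14)^4.$$
Moreover, $\gamma G-7\gamma^2\beta^2\ge s/14-s/28=s/28$. Therefore
$$\frac{Q(u')}{Q(u)}\ge1+\frac{s}{28\,(15/14)^4}\ge1+\frac s{37}\ge\Big(1+\frac s{75}\Big)^2.$$
Line 3 does at least as well as $u'$, so it increases $q$ by at least $sq/75$.

**Distance from the maximum.** For every $v'\in\mathcal C$ we have $\langle r,u-v'\rangle\le G$, that is,
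$$\frac{b(v')}{b(u)}\le1+G+\frac{4\langle u-z,v'-u\rangle}{w}.\tag{2}$$
Let $\tau=w(v')/w\ge\delta\beta^2$. Since $2\langle u-z,v'-u\rangle\le w(v')-w$, the right side of (2) is at most $G+2\tau-1\le G+\tau^2$. Using $\delta\beta^2\le1$, we get
$$\frac{Q(v')}{Q(u)}\le1+\frac G{\tau^2}\le\frac{1+G}{(\delta\beta^2)^2}.$$
For $G\ge1/2$ we have $\sqrt{1+G}\le5G^2$, so $\delta q^\star/q\le5G^2/\beta^2$. The initial $u$ maximizes $b$, so also $\delta q^\star/q\le2$. These two bounds give $s\ge\delta q^\star/(5q)$.

Each update thus increases $q$ by at least $\delta q^\star/375$, and there are at most $375/\delta$ updates. Line 1, the last execution of line 2 and line 4 account for four more calls. $\blacksquare$

Call iteration $t$ *regular* if it is not interrupted. In place of the squared distance from the target to $x^\star$, we use
$$R_t=\|z^t-x^\star\|^2-\|o^t-x^\star\|^2+D_t^2/4.$$

**Lemma B.1** (Feasibility). Let $S_t=(1-\eta_t)(\mathcal C\cap\mathcal B_t)+\eta_tz^t$. Under either option, for all $t$,
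$$z^t,z^{t+1}\in\mathcal C\cap\mathcal B_t,\qquad x^t,y^t,p^t\in S_t\subset\mathcal C\cap\mathcal B_t,\qquad D_t\le4D,\qquad0\le R_t\le D_t^2.$$

*Proof.* Suppose $z^t\in\mathcal C\cap\mathcal B_t$ and $x^t\in S_t$, as is true for $t=0$. The convex set $S_t$ contains $x^t$ and $z^t$, hence also $y^t$ and $p^t$. Every possible output of RBoost satisfies $z^{t+1}\in\mathcal C\cap\mathcal B_t$ and $\mathcal B_{t+1}\supset\mathcal B_t$. Since $\eta_{t+1}\le\eta_t$,
$$x^{t+1}\in(1-\eta_t)(\mathcal C\cap\mathcal B_t)+\eta_tz^{t+1}\subset S_{t+1}.$$
This proves the inclusions by induction. The center $o^t$ lies in $\mathcal C$, so an interrupt requires $D_t/2<D$. Hence $D_t\le4D$.

For the last claim, put $d=z^t-o^t$, so that $R_t=\|d\|^2-2\langle d,x^\star-o^t\rangle+D_t^2/4$. Initially and after an interrupt, $d=0$. A return from line 1 changes neither $d$ nor the ball. After a return from line 4, a minimizer and a maximizer of $\langle d,\cdot\rangle$ over $\mathcal C$ lie in the ball. In all cases, $|\langle d,x^\star-o^t\rangle|\le\|d\|D_t/2$. Therefore
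$$(D_t/2-\|d\|)^2\le R_t\le(D_t/2+\|d\|)^2\le D_t^2.\qquad\blacksquare$$

The next lemma takes the place of the alignment inequality in [9]. Define
$$b_t=\langle m^t,p^t-z^{t+1}\rangle,\qquad h_t=\langle m^t,p^t-x^\star\rangle.$$

**Lemma B.2** (Recentered Alignment Inequality). We always have $b_t\ge0$. If iteration $t$ is regular, then $\langle m^t,z^{t+1}-z^t\rangle\le b_t/2$. If in addition $h_t\ge0$, there is $\vartheta_t\ge0$ such that $h_t=\vartheta_tb_t$ and
$$\delta_tD_t^2\,\vartheta_t+\tfrac12\|z^{t+1}-z^t\|^2\le2(R_t-R_{t+1})+\tfrac32\delta_tD_t^2.\tag{3}$$

*Proof.* An interrupt gives $b_t=0$. There are two other cases.

**Case I:** return from line 1. Then $p^t$ minimizes $\langle m^t,\cdot\rangle$ over $\mathcal C$, so $h_t\le0$. Since $p^t\in S_t$ is a convex combination with positive weight on $z^t$, the point $z^{t+1}=z^t$ is also a minimizer. Thus $b_t=0$, and the claims hold with $\vartheta_t=0$.

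**Case II:** return from line 4. Then $b_t>0$, and (2) holds with $u=z^{t+1}$ and $G\le1/2$. Taking $v'=z^t$ gives $b(z^t)\le\frac32b_t$, which is the second claim.

Now take $v'=x^\star$, set $\vartheta_t=h_t/b_t$ and multiply (2) by $w=\delta_tD_t^2+\|z^{t+1}-z^t\|^2$. The ball is unchanged, so
$$2\langle z^{t+1}-z^t,x^\star-z^{t+1}\rangle=R_t-R_{t+1}-\|z^{t+1}-z^t\|^2.$$
Hence $w\vartheta_t\le\frac32w+2(R_t-R_{t+1})-2\|z^{t+1}-z^t\|^2$. When $\vartheta_t\ge0$, this implies (3). $\blacksquare$

Both lemmas are invariant under positive rescaling of $m^t$. In the remaining proofs we may therefore take the unknown factors to be $1$. We write $g^t=\nabla f(y^t)$.

### B.2 Convex Case

*Proof of Theorem 4.3.* We prove the inexact statement, with $m^t=g^t+\Delta^t$. Set
$$L'=L+2M,\qquad e_t=L'D_t^2\eta_t\delta_t,\qquad\Phi_t=F_t+2L'\eta_t^2R_t.$$
We show by induction that $\Phi_t\le8e_t$, which suffices because $R_t\ge0$.

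The inequalities $\eta_t\le\delta_t$ and $\delta_{t+1}/\delta_t\ge\eta_{t+1}/\eta_t=(t+8)/(t+9)$ give
$$2L'\eta_t^2R_t\le2e_t,\qquad D\|\Delta^t\|+\tfrac L2\eta_t^2D_t^2\le\tfrac12e_t,\qquad\frac{e_{t+1}}{e_t}\ge\frac{D_{t+1}^2}{D_t^2}\max\Big\{\frac{64}{81},\,1-\frac{\eta_t}4\Big\}.$$

By smoothness and convexity at $y^t$, every $v\in\mathcal C$ satisfies
$$f(x^{t+1})\le f(v)+\langle g^t,x^{t+1}-v\rangle+\tfrac L2\eta_t^2\|z^{t+1}-z^t\|^2.$$
Recall that $p^t=x^t$ and $x^{t+1}-x^t=\eta_t(z^{t+1}-x^t)$. The choices $v=x^t$ and $v=x^\star$ give, respectively,
$$F_{t+1}\le F_t-\eta_tb_t+\tfrac12\eta_te_t+\tfrac L2\eta_t^2\|z^{t+1}-z^t\|^2,\tag{4}$$
$$F_{t+1}\le h_t-\eta_tb_t+\tfrac12e_t\le h_t+\tfrac12e_t.\tag{5}$$

**Base case.** Smoothness and convexity at $x^{\rm init}$ give
$$F_0\le\langle\nabla f(x^{\rm init}),x^0-x^\star\rangle+\tfrac L2D_0^2\le\tfrac12e_0.$$
Hence $\Phi_0\le\frac52e_0$. For the inductive step, suppose $\Phi_t\le8e_t$.

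**Case I:** iteration $t$ is interrupted. Then $x^{t+1}=x^t$ and $D_{t+1}=2D_t$, so
$$\Phi_{t+1}\le8e_t+2e_{t+1}\le\big(\tfrac{81}{32}+2\big)e_{t+1}\le8e_{t+1}.$$

**Case II:** it is regular and $h_t\le4e_t$. By (5),
$$\Phi_{t+1}\le\big(\tfrac92\cdot\tfrac{81}{64}+2\big)e_{t+1}\le8e_{t+1}.$$

**Case III:** it is regular and $h_t>4e_t$. Then $b_t>0$. Multiply (3) by $L'\eta_t^2$, add (4), and use $\eta_{t+1}\le\eta_t$ to obtain
$$\Phi_{t+1}\le\Phi_t-\eta_t\Big(b_t+\frac{e_th_t}{b_t}\Big)+2\eta_te_t.$$
The size of $b_t$ is unknown, but a large value lowers the objective and a small value moves the target toward $x^\star$. Indeed, $b_t+e_th_t/b_t\ge2\sqrt{e_th_t}\ge4e_t$. Therefore
$$\Phi_{t+1}\le8e_t(1-\eta_t/4)\le8e_{t+1}.\qquad\blacksquare$$

### B.3 Quasar-Convex Case

Both remaining theorems follow from one estimate.

**Lemma B.3** (Weighted Descent). Let Assumptions 1–3 hold and run Option II. Put $\omega_t=\min\{\rho\eta_t,\delta_t\}$, and suppose that $\mu_t=\omega_t/\delta_t$ is nonincreasing. Let $A_t>0$ be deterministic, with $A_0=1$ and $A_{t+1}\le A_t\exp(5\omega_t/16)$. Then, for $T\ge1$,
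$$\mathbb E[F_T]\le\frac{6LD^2}{A_T}\Big(\chi+16\sum_{t<T}A_t\eta_t^2\delta_t+11\max_{t<T}A_t\eta_t^2\Big).$$

*Proof.* Here $p^t=y^t$, so Assumption 2 gives $h_t\ge\rho F(y^t)\ge0$. Define
$$\Phi_t=F_t+2L\eta_t^2R_t\ge0,\qquad Y_t=F(y^t)+\eta_t\langle g^t,y^t-z^t\rangle,\qquad W_t=\frac{A_t}{D_t}\exp\Big(\frac{\mu_tR_t}{4D_t^2}\Big).$$

**The random step.** As a function of $U_t=U$, the quantity $Y_t$ is the derivative of $U\mapsto U\,F\big(z^t+U^{\eta_t}(x^t-z^t)\big)$. Integrating over $[0,1]$ gives $\mathbb E_t[Y_t]=F_t$. By smoothness,
$$\begin{aligned}F_{t+1}&\le F(y^t)+\eta_t\langle g^t,z^{t+1}-z^t\rangle+\tfrac L2\eta_t^2\|z^{t+1}-z^t\|^2\\&=Y_t-\eta_tb_t+\tfrac L2\eta_t^2\|z^{t+1}-z^t\|^2.\end{aligned}\tag{6}$$

**Case I:** iteration $t$ is regular. Add $L\eta_t^2$ times (3) to (6) and drop the term containing $\vartheta_t$:
$$\Phi_{t+1}\le Y_t+2L\eta_t^2R_t-\eta_tb_t+\tfrac32L\eta_t^2\delta_tD_t^2.\tag{7}$$
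The first line of (6) and Lemma B.2 also give
$$\Phi_{t+1}\le h_t/\rho+\tfrac12\eta_tb_t+\tfrac52L\eta_t^2D_t^2.\tag{8}$$
Let $\kappa_t=\max\{0,1-\vartheta_t/4\}\in[0,1]$. Since $\vartheta(1-\vartheta/4)\le1$, we have $\kappa_th_t\le b_t$. Multiplying (8) by $\frac23\omega_t\kappa_t$ therefore gives
$$\tfrac23\omega_t\kappa_t\Phi_{t+1}\le\eta_tb_t+\tfrac53L\eta_t^2\delta_tD_t^2.$$
Adding (7), we obtain
$$\big(1+\tfrac23\omega_t\kappa_t\big)\Phi_{t+1}\le Y_t+2L\eta_t^2R_t+4L\eta_t^2\delta_tD_t^2.$$

It remains to compare the factor on the left with the growth of $W_t$. By (3), $(R_t-R_{t+1})/D_t^2\ge\frac12\delta_t(\vartheta_t-\frac32)$. Since $\mu_{t+1}\le\mu_t$ and $R_{t+1}\ge0$,
$$\ln\frac{W_{t+1}}{W_t}\le\frac{5\omega_t}{16}-\frac{\omega_t}8\Big(\vartheta_t-\frac32\Big)\le\frac{\omega_t\kappa_t}2\le\ln\big(1+\tfrac23\omega_t\kappa_t\big).$$
The last step uses $\exp(s/2)\le1+2s/3$ for $s\in[0,1]$.

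**Case II:** iteration $t$ is interrupted. Then $b_t=0$, $D_{t+1}=2D_t$ and $R_{t+1}=D_t^2$. So (6) gives $\Phi_{t+1}\le Y_t+\frac52L\eta_t^2D_t^2$. Also $W_{t+1}/W_t\le\frac12\exp(\frac5{16}+\frac1{16})<1$.

**Summation.** In both cases,
$$W_{t+1}\Phi_{t+1}\le W_t\Big(Y_t+2L\eta_t^2R_t+4L\eta_t^2\delta_tD_t^2+\tfrac52L\eta_t^2D_t(D_{t+1}-D_t)\Big).$$
The quantities $W_t$ and $R_t$ are determined before $U_t$ is drawn, so the first two terms on the right have total conditional expectation $W_t\Phi_t$. We have $A_t\le W_tD_t\le\exp(1/4)A_t$ and $D_t\le4D$. The increments $D_{t+1}-D_t$ are nonnegative and sum to at most $4D$. Taking expectations and summing gives
$$\frac{A_T}{4D}\,\mathbb E[F_T]\le\exp(\tfrac14)\Big(\frac{\Phi_0}{D_0}+16LD\sum_{t<T}A_t\eta_t^2\delta_t+10LD\max_{t<T}A_t\eta_t^2\Big).$$

**Initial term.** The choice of $x^0$ gives $\langle\nabla f(x^{\rm init}),x^0-x^\star\rangle\le0$. Applying Assumption 1 at $x^{\rm init}$ to both $x^0$ and $x^\star$ yields $F_0\le LD^2$. Assumption 2 at $x^0$ yields
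$$\rho F_0\le\langle\nabla f(x^0)-\nabla f(x^{\rm init}),x^0-x^\star\rangle\le LD_0D.$$
Thus $F_0/D_0\le\chi LD$. Since $R_0=D_0^2/4$ and $D_0\le2D$, we get $\Phi_0/D_0\le LD(\chi+\eta_0^2)$. The claim follows from $4\exp(1/4)<6$. $\blacksquare$

*Proof of Theorem 4.5.* Let $\nu=10/\rho$, so that $\eta_t=\nu/(t+\nu)$ and $\omega_t=10/(t+\nu)$. The sequence $\mu_t$ is nonincreasing. The weights $A_t=\eta_t^{-3}$ are admissible because
$$A_{t+1}/A_t\le\exp\big(3/(t+\nu)\big)\le\exp(5\omega_t/16).$$
The sequence $A_t\eta_t^2\delta_t=\delta_t/\eta_t$ is nondecreasing, so its sum over $t<T$ is at most $T\delta_T/\eta_T\le\nu\delta_T/\eta_T^2$. Also $\max_{t<T}A_t\eta_t^2\le1/\eta_T$. Lemma B.3 gives
$$\mathbb E[F_T]\le6LD^2\big(\chi\eta_T^3+160\,\eta_T\delta_T/\rho+11\eta_T^2\big).$$
Since $\eta_T\le\delta_T/\rho$, the theorem follows. $\blacksquare$

*Proof of Theorem 4.6.* Again $\mu_t$ is nonincreasing. Let $t_0$ be the first index with $\rho\eta_{t_0}<\delta$, and put $\bar\eta=\eta_{t_0}<\delta/\rho$. Since $\delta\le\rho$ and $\eta_T=1/T<\delta$, we have $T/2<t_0\le T$.

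For $t<t_0$ we have $\omega_t=\delta$, so the weights $A_t=\exp(5\delta\min\{t,t_0\}/16)$ are admissible. The steps can be written as $\eta_t=\min\{1,\exp(-\delta(t-T/2)/8)\}$. Hence $A_T=(T/\bar\eta)^{5/2}$ and
$$\frac{A_t\eta_t^2}{A_T}\le\bar\eta^2\cdot\begin{cases}\exp(-\delta(t_0-t)/16),&t\le t_0,\\ \exp(-\delta(t-t_0)/4),&t\ge t_0.\end{cases}$$
These terms are at most $\bar\eta^2$, and $\delta$ times their sum is at most $(16+\delta+4)\bar\eta^2\le21\bar\eta^2$. Finally, $\chi\le1/\rho\le T$, so $\chi/A_T\le\bar\eta^2$. Lemma B.3 gives
$$\mathbb E[F_T]\le6\,(1+16\cdot21+11)\,LD^2\bar\eta^2\le\frac{2100\,LD^2\delta^2}{\rho^2}.\qquad\blacksquare$$
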